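# Quality-Aware Auto-Bidding with Strategic Publishers: The Exact Guarantee of Prior-Free Truthful Mechanisms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quality-aware ad auctions rank ads by scores that publishers supply, although publishers are paid out of the same auctions. We determine how much quality-aware liquid welfare can be guaranteed when publishers and advertisers both report strategically and the platform has no prior. Inventory is divisible and conversion rates are public. Advertisers maximize conversions under private, hard budget and cost-per-conversion constraints. Risk-neutral publishers have private additive quality values of either sign. Suppose it is known that no single publisher's inventory is worth more than $\rho$ times an advertiser's budget to her. Then the best guarantee of a dominant-strategy truthful mechanism with voluntary participation and no deficit is exactly

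$$\frac{1}{\max\{2,\ 1+\ln\rho\}}$$

of the optimum, in expectation over the mechanism's randomness. We also find the exact guarantee for every permitted ratio of payouts to revenue. The optimal mechanism clears a pacing market and rounds each advertiser's conversions down to a random ladder defined by a renewal equation. No deterministic mechanism guarantees a positive fraction. For single-slot markets with publishers of any size, a second mechanism guarantees $(1-1/e)/2$ whenever advertisers play their truthful dominant strategies and each publisher does at least as well as by telling the truth.

**Keywords:** online advertising, auto-bidding, publisher quality, gains from trade

## 1 Introduction

An advertising platform stands between two groups with different goals. Advertisers use automated bidders that buy as many conversions as their budgets and cost targets allow. Publishers want revenue, but they also care which ads their audiences see. Platforms reconcile these goals by adding quality scores and boosts to bids.

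Yan et al. [1] formalize this three-stakeholder problem. Their objective is liquid welfare plus publisher-assessed quality, and they design boosts that certify a fraction of its optimum. Their analysis takes values, budgets, bids and qualities as given. They observe that their rule can be manipulated and that it trades revenue for welfare, and they leave equilibrium behavior and other mechanisms outside their model.

These inputs come from interested parties. An advertiser chooses the budget and target that she declares. A publisher can call an ad harmful in order to be paid more for showing it. Once an ad can be worse for a publisher than an empty slot, the objective measures gains from trade, and the platform must pay publishers for their information out of what advertisers can afford. With classical quasi-linear buyers, no prior-free truthful mechanism without a deficit guarantees any positive fraction of these gains (Remark 1).

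We show that a positive fraction can be guaranteed with auto-bidders, and we find the best one. Throughout, inventory is divisible, conversion rates are public, advertisers' constraints must hold for every outcome of the mechanism's randomness, and publishers are risk-neutral with additive qualities. Our contributions are:

- **The exact trade-off between welfare and payouts.** Let $\rho$ be a known bound on the value of one publisher's inventory relative to an advertiser's budget. Let the platform pay out at most $\theta\ge1$ times its revenue. The optimal truthful guarantee is $1/\max\{2,(1+\ln\rho)/\theta\}$ (Theorem 1). In particular, half of the optimum is attainable without a deficit exactly when $\rho\le e$.
- **The ladder mechanism.** The optimal mechanism handles any number of advertisers and publishers, multi-slot inventory, and private concave willingness-to-pay curves. The matching impossibility needs only one advertiser with a public budget. Randomization is necessary (Proposition 1).
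- **A constant guarantee for publishers of any size.** If publishers are allowed to misreport in equilibrium, the dependence on $\rho$ disappears. In single-slot markets with truthful advertisers, a prior-free mechanism without a deficit obtains $(1-1/e)/2$ in every Bayes–Nash equilibrium of the publishers, under arbitrary correlation. With one publisher the guarantee is $1/2$, which is optimal (Theorem 2).

### 1.1 Related work

**Boosts, quality and user costs.** Boosts and reserves improve auto-bidding welfare when the platform has information about values [1, 2, 3]. Deng et al. [4] subtract public user costs from welfare. They show that VCG can then lose everything, and that cost multipliers chosen with knowledge of the values recover $1/2$ or $1/4$ in equilibrium. None of these papers elicits quality or cost from a strategic party.

**Truthful mechanisms for value maximizers.** Public conversion rates with private financial constraints are a standard model [5, 6]. The closest result to ours is by Liu, Shen and Wang [7]. They prove that market clearing is truthful for private budgets and targets and earns half of the first-best revenue. It builds on first-price pacing [8] and its incentive properties [9]; see also [10]. The seller in [7] has no costs and no private information. We use the same convex program, with a quality term, as our first step. On its own it can yield zero welfare (Example 1). Liquid welfare is due to Dobzinski and Paes Leme [11], whose monotonicity argument we adapt for our upper bounds.

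**Two-sided markets.** For quasi-linear traders, efficient trade generally requires a subsidy [12], and dominant strategies restrict bilateral trade much further [13]. Trade reduction [14] is prior-free, but it needs many efficient trades. With known independent priors, a constant fraction of first-best gains is attainable [15]. The tight fraction is now known to be $1/2$ in bilateral trade [16], in matching markets [17] and in a general class of multidimensional markets [18]. Those results concern Bayesian incentives and quasi-linear buyers. Theorem 1 concerns dominant strategies and value maximizers, and it holds at every type profile.

**Techniques.** Rounding to a randomly shifted geometric grid comes from Goldberg and Hartline [19]. Scaling a VCG allocation and its payments by a common factor is the method of Lavi and Swamy [20]. The new ingredient is a non-geometric grid that meets the incentive, welfare and payout requirements together with no loss in the constant. Theorem 2 combines the valid-utility argument of Vetta [21] with exponential weights like those of Gairing [22] and Filmus and Ward [23].

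Section 2 gives the model and Section 3 states the exact guarantee. Section 4 constructs the mechanism, and Section 5 removes the size assumption. Deferred proofs are in the appendices.

## 2 Three-Stakeholder Model with Private Types

There are $n$ advertisers, $K$ publishers and $m$ divisible streams of impressions. Publisher $k$ owns the streams in $J_k$, and these sets partition the streams. Feasible allocations form a nonempty, compact, convex, downward-closed set $X\subseteq\mathbb R_{\ge0}^{n\times m}$. The *single-slot* case is $X=\{x\ge0:\sum_i x_{ij}\le1\ \forall j\}$. Position auctions and ad-load limits give other examples.

One unit of stream $j$ brings advertiser $i$ a public number $a_{ij}\ge0$ of conversions. Write

$$A_{ik}(x)=\sum_{j\in J_k}a_{ij}x_{ij},\qquad A_i(x)=\sum_k A_{ik}(x).$$

A *market* consists of the public data $X$, $a$ and $(J_k)$.

### 2.1 Quality and welfare

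Advertiser $i$ has a private willingness-to-pay curve $W_i$. It is concave and nondecreasing, with $W_i(0)=0$ and finite slope at $0$. The main example is

$$W_i(A)=\min\{B_i,\ t_iA\},$$

where $B_i$ is her budget and $t_i$ is her target cost per conversion. Her commercial values are then $v_{ij}=t_ia_{ij}$.

Publisher $k$ has private qualities $q_{ij}\in\mathbb R$ for all $i$ and all $j\in J_k$, measured relative to showing no ad. Put $Q_k(x)=\sum_i\sum_{j\in J_k}q_{ij}x_{ij}$ and $Q=\sum_kQ_k$. *Quality-aware liquid welfare* is

$$\mathrm{Wel}(x)=\sum_i W_i(A_i(x))+Q(x),$$

and $O$ denotes a maximizer over $X$. This is the objective of [1], with divisible inventory and with negative quality allowed. Since $\mathrm{Wel}(0)=0$, it measures gains over no trade.

### 2.2 Payments and incentives

A mechanism maps reported types to a lottery over an allocation $y\in X$, payments $p_i$ from advertisers, and transfers $r_k$ to publishers. The lottery is drawn after the reports are made. Transfers may have either sign.

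Advertiser $i$ has utility $A_i(y)$ if $p_i\le W_i(A_i(y))$, and $-\infty$ otherwise. Publisher $k$ has utility $r_k+Q_k(y)$.

**Definition 1 (Admissible mechanism).** A mechanism is *$\theta$-admissible* if it has the following three properties.

1. *Participation.* In every realization, $p_i\le W_i(A_i(y))$ and $r_k+Q_k(y)\ge0$ at the reported types.
2. *Payout limit.* In every realization, $\sum_k r_k\le\theta\sum_i p_i$.
3. *Truthfulness.* Whatever the others report, a truthful report maximizes the expected utility of each advertiser and each publisher.

It *guarantees* $\alpha$ if $\mathbb E[\mathrm{Wel}(y)]\ge\alpha\,\mathrm{Wel}(O)$ at every truthfully reported profile.

The case $\theta=1$ means no deficit. Let $\bar A_i=\max_k\max_{x\in X}A_{ik}(x)$ be the most that one publisher can deliver to advertiser $i$. We take $\bar A_i>0$.

**Assumption 1 ($\rho$-bounded publishers).** For a known $\rho>0$, every true or reported curve $W_i$ is linear on $[0,\bar A_i/\rho]$.

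In the main example this says $t_i\bar A_i\le\rho B_i$, which is a minimum-budget rule. It restricts each publisher separately. The whole market can be arbitrarily large relative to the budgets.

## 3 Welfare Guarantees under Truthfulness

Two natural rules fail even when quality is known.

**Example 1 (The benchmark and market clearing).** One advertiser has $B=1$ and $t=10$. Inventory is ample, and each conversion has quality $-1$. The optimum buys $0.1$ conversions and has welfare $0.9$.

Suppose the platform implements the optimum of the reported instance. By reporting $t=1.01$, the advertiser obtains about $0.99$ conversions within her true constraints, and welfare falls to about $0.01$.

Market clearing removes this incentive by letting her spend her whole budget at price $1$. She then buys one conversion, and welfare is $0$.

**Theorem 1 (Exact truthful guarantee).** *Fix $\rho>0$ and $\theta\ge1$, restrict types by Assumption 1, and let*

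$$L=\max\Big\{2,\ \frac{1+\ln\rho}{\theta}\Big\}.$$

*(a) Every market has a $\theta$-admissible mechanism that guarantees $1/L$.*

*(b) For every $\alpha>1/L$ there is a single-slot market in which no $\theta$-admissible mechanism guarantees $\alpha$. This holds with one advertiser whose budget is public, and even if the payout limit is required only in expectation.*

Section 4 proves part (a), and Appendix B proves part (b). Part (a) includes the nonnegative qualities of [1]. The instances for part (b) use negative quality.

**Corollary 1 (Threshold at $e$).** *Under Assumption 1 and without a deficit, the optimal guarantee is $1/2$ for $\rho\le e$ and $1/(1+\ln\rho)$ for $\rho\ge e$. In the second case, the smallest payout ratio that restores $1/2$ is $(1+\ln\rho)/2$.*

The next result, also proved in Appendix B, shows that Theorem 1 needs both randomization and $\theta\ge1$.

**Proposition 1 (Two necessary conditions).** *Fix any $\rho>0$. With private budgets and targets, deterministic $\theta$-admissible mechanisms cannot guarantee a fixed $\alpha>0$ in all markets, for any $\theta$. If $0\le\theta<1$, randomized ones cannot either.*

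**Remark 1 (Quasi-linear buyers).** Consider one item, a quasi-linear buyer with value $v$, and a seller with cost $c$. Let $\alpha$ be the infimum of the trade probability over $v>c$. By the envelope formula, truthfulness and participation give each side expected utility at least $\alpha(v-c)$. Without a deficit, the trade probability is then at least $2\alpha$ whenever $v>c$, so $\alpha=0$. Theorem 1 therefore depends on advertisers being value maximizers.

## 4 The Ladder Mechanism

Rescale each advertiser's conversions so that $\bar A_i=\rho$. Assumption 1 then says that each $W_i$ is linear on $[0,1]$.

### 4.1 The design problem

For a curve $W$, define

$$\beta(A)=\frac{W(A)}{A},\qquad \Phi(A)=\int_0^A\beta(u)\,du,$$

where $\beta(0)$ is the slope of $W$ at $0$. The function $\beta$ is continuous and nonincreasing, so $\Phi$ is concave and continuously differentiable. The *clearing allocation* $x^*$ is the maximizer of least Euclidean norm of

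$$F(x)=\sum_i\Phi_i(A_i(x))+Q(x),\qquad x\in X.$$

Write $A_i^*=A_i(x^*)$ and $\beta_i^*=\beta_i(A_i^*)$. First-order optimality gives

$$\sum_i\beta_i^*A_i(x)+Q(x)\ \le\ \sum_iW_i(A_i^*)+Q(x^*)\qquad\forall x\in X.\tag{1}$$

In the single-slot case, $x^*$ thus ranks ads by paced bid plus quality, $\beta_i^*a_{ij}+q_{ij}$.

Example 1 shows that $x^*$ buys too much. Scaling it down by a constant would preserve VCG incentives for publishers. However, advertisers would then overstate their budgets to undo the scaling. We need a reduction that is a constant scaling *in expectation*, while in each realization the next available quantity is beyond the advertiser's means. It must also raise enough revenue to pay the publishers.

### 4.2 The ladder

Let $h(z)=0$ for $z<0$ and $h(z)=1$ for $0\le z\le1$. For $z\ge1$, let $h$ be the continuous solution of $h'(z)=h(z)-h(z-L)$, obtained one interval at a time. Equivalently, $h$ solves the renewal equation

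$$h(z)=\int_{z-L}^{z}h(w)\,dw\qquad(z\ge1).\tag{2}$$

In particular, $h(z)=e^{z-1}$ on $[1,L]$.

Draw a seed $\omega$ uniformly from $[0,L)$. The *rungs* are $h(\omega),h(\omega+L),h(\omega+2L),\dots$. Define a random rounding map $G$ as follows.

- For $A\ge1$, $G(A)$ is the largest rung not exceeding $A$, or $0$ if there is none.
- For $0\le A<1$, $G(A)=A$ if $\omega\le1$, and $G(A)=0$ otherwise.

**Lemma 1 (Ladder properties).** *Let $W$ be linear on $[0,1]$, and put $R(A)=L\,\mathbb E[W(G(A))]$.*

*(i) $G$ is nondecreasing, $G(G(A))=G(A)\le A$, and $\mathbb E[G(A)]=A/L$. For $A>1$, $\Pr[G(A)=A]=0$.*

*(ii) For all $A,A'\ge0$,*

$$W(A')-\beta(A)A'\le R(A)-W(A).$$

*(iii) If $A=\sum_kA_k$ with $0\le A_k\le\rho$, then*

$$\sum_k\big[\Phi(A)-\Phi(A-A_k)\big]\le\theta R(A).$$

The proof is in Appendix A. Property (i) gives truthfulness, (ii) gives the welfare bound, and (iii) finances the publishers.

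### 4.3 The mechanism and its guarantees

**Definition 2 (Ladder mechanism).** Given the reports, proceed as follows.

1. Compute $x^*$. For each publisher compute
$$\Delta_k=F(x^*)-\max\{F(x):x\in X,\ x_{ij}=0\ \ \forall i,\ \forall j\in J_k\}\ \ge0.$$
2. Draw $\omega$ and deliver $y_{ij}=u_ix^*_{ij}$, where $u_i=G(A_i^*)/A_i^*$. If $A_i^*=0$, use $u_i=1/L$.
3. Charge $p_i=W_i(G(A_i^*))$.
4. Let $S=\theta\sum_ip_i+Q(y)$ and pay
$$r_k=-Q_k(y)+\frac{\Delta_k}{L}\cdot\frac{S}{\mathbb E[S]}.$$
The last term is taken to be $0$ if $\mathbb E[S]=0$.

Downward closure gives $y\in X$, and Lemma 1(i) gives $\mathbb E[y]=x^*/L$. All statements refer to exact solutions of the concave programs in step 1. The next three propositions prove Theorem 1(a).

**Proposition 2 (Advertisers).** *Fix the other reports and any misreport by one advertiser. With probability one, the misreport either violates her true constraint or delivers no more conversions than the truthful report.*

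*Proof.* Let $W$ be her true curve and $\widetilde W$ the misreport. Let $x,\tilde x$ be the two clearing allocations, giving her $A,\tilde A$ conversions. Put $g=G(\tilde A)$. Discard the event $g=\tilde A>1$, which has probability zero. Suppose that $g>G(A)$ and $\widetilde W(g)\le W(g)$.

By Lemma 1(i), $A<g\le\tilde A$. Hence

$$\beta(A)\ \ge\ \beta(g)\ \ge\ \tilde\beta(g)\ \ge\ \tilde\beta(\tilde A).\tag{3}$$

Let $x_s=(1-s)x+s\tilde x$, and let $H(s)$ be $F(x_s)$ without this advertiser's $\Phi$ term. The function $H$ is concave and is the same under both reports. Optimality of $x$ and of $\tilde x$ gives

$$\beta(A)(\tilde A-A)+H'(0)\ \le\ 0\ \le\ \tilde\beta(\tilde A)(\tilde A-A)+H'(1).\tag{4}$$

Since $H'(1)\le H'(0)$, every inequality in (3) and (4) is an equality, and $H$ is affine.

Now $\beta$ is constant on $[A,g]$, so $x_s$ is optimal under the true report for all small $s$. Also, $\tilde\beta$ is constant on an interval just below $\tilde A$. This follows from equality in (3) if $g<\tilde A$, and from linearity on $[0,1]$ if $g=\tilde A\le1$. So $x_s$ is optimal under the misreport for all $s$ near $1$.

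By the least-norm rule, $\|x_s\|^2$ has nonnegative derivative at $0$ and nonpositive derivative at $1$. This contradicts its strict convexity. ∎

A truthful advertiser pays exactly $W_i(A_i(y))$, so she meets her constraint. Truthful reporting is therefore dominant for her.

**Proposition 3 (Publishers and platform).** *Publishers' participation and the payout limit hold in every realization. Truthful reporting maximizes each publisher's expected utility.*

*Proof.* Apply (1) to $x^*$ with row $i$ set to zero. This gives $W_i(A_i^*)+\sum_jq_{ij}x^*_{ij}\ge0$. Concavity gives $W_i(u_iA_i^*)\ge u_iW_i(A_i^*)$, so

$$S\ \ge\ \mathrm{Wel}(y)\ \ge\ \sum_iu_i\Big(W_i(A_i^*)+\sum_jq_{ij}x^*_{ij}\Big)\ \ge\ 0.\tag{5}$$

Thus $r_k+Q_k(y)\ge0$.

Setting the streams of publisher $k$ to zero in $x^*$ is feasible, so

$$\Delta_k\le\sum_i\big[\Phi_i(A_i^*)-\Phi_i(A_i^*-A_{ik}(x^*))\big]+Q_k(x^*).$$

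Summing over $k$ and using Lemma 1(iii),

$$\sum_k\Delta_k\le\theta\sum_iR_i(A_i^*)+Q(x^*)=L\,\mathbb E[S].$$

Hence $\sum_kr_k\le-Q(y)+S=\theta\sum_ip_i$. The same bound shows that all $\Delta_k$ vanish when $\mathbb E[S]=0$.

Finally, let publisher $k$ have true quality $Q_k$ and report $\widetilde Q_k$, producing $\tilde x$ and $\tilde\Delta_k$. Its expected utility is

$$\frac1L\big[Q_k(\tilde x)-\widetilde Q_k(\tilde x)+\tilde\Delta_k\big]=\frac1L\big[F(\tilde x)-C_k\big].$$

Here $F$ is evaluated with its true qualities, and $C_k$ is the maximum in step 1, which does not depend on its report. A truthful report makes $\tilde x$ maximize $F$. ∎

**Proposition 4 (Welfare).** $\mathbb E[\mathrm{Wel}(y)]\ge\mathrm{Wel}(O)/L$.

*Proof.* By Lemma 1(ii) and (1),

$$\begin{aligned}
\mathrm{Wel}(O)&=\sum_i\big[W_i(A_i(O))-\beta_i^*A_i(O)\big]+\Big[\sum_i\beta_i^*A_i(O)+Q(O)\Big]\\
&\le\sum_i\big[R_i(A_i^*)-W_i(A_i^*)\big]+\sum_iW_i(A_i^*)+Q(x^*)\\
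&=L\,\mathbb E[\mathrm{Wel}(y)].\qquad∎
\end{aligned}$$

**Remark 2 (Shading has a cost).** A value maximizer is indifferent among payments that satisfy her constraint. Even so, no understatement at an attainable quantity is also dominant. Suppose $\widetilde W(A)<W(A)$ at an attainable $A$. Let each of her conversions have quality $-c$, where $\tilde\beta(A)<c<\beta(A)$, and let all other ads have very negative quality. The truthful report clears at least $A$ conversions, and the misreport clears fewer. Her expected delivery is therefore strictly lower under the misreport.

## 5 Publishers of Arbitrary Size

The logarithm in Theorem 1 comes from the rent that a large publisher must receive to tell the truth. It disappears if the mechanism tolerates misreports.

Consider any joint distribution of types and publishers' reports, independent of the seed, in which advertisers are truthful. Assume that utilities and the true and reported optima have finite expectations. Call the distribution *no worse than truth* if no publisher would gain in expectation by always replacing its report with its true type. Truthful play has this property. So do all coarse correlated equilibria of the publishers, and all their Bayes–Nash equilibria under any prior.

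**Theorem 2 (No size assumption).** *Drop Assumption 1. Every single-slot market has a prior-free mechanism that satisfies participation, never runs a deficit, and makes truthful reporting dominant for advertisers, such that every distribution that is no worse than truth satisfies*

$$\mathbb E[\mathrm{Wel}(y)]\ \ge\ \frac{1-1/e}{2}\ \mathbb E[\mathrm{Wel}(O)].$$

*With one publisher and any $X$, the factor can be raised to $1/2$, and no larger factor is possible in general.*

The mechanism uses $L=2$ and the *geometric ladder* $h(z)=e^{\gamma z}$, $z\in\mathbb R$. Here $\gamma\approx0.797$ is the positive root of $\gamma=1-e^{-2\gamma}$. The rungs are $h(\omega+2l)$ for $l\in\mathbb Z$, and $G$ rounds down to a rung, with $G(0)=0$. The allocation and the advertisers' payments are as in Definition 2.

For a set $T$ of publishers, let $f(T)$ be the optimal reported welfare using only their streams. Let $T_s$ contain each publisher independently with probability $s$. Define

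$$U_k=\frac12\int_0^1e^{s-1}\,\mathbb E\big[f(T_s\cup\{k\})-f(T_s\setminus\{k\})\big]\,ds.\tag{6}$$

With hats denoting reported quantities and $0/0=0$, the platform pays

$$r_k=-\widehat Q_k(y)+U_k\,\frac{\widehat{\mathrm{Wel}}(y)}{\mathbb E_\omega[\widehat{\mathrm{Wel}}(y)]}.$$

The weights in (6) have the following effect. Whatever misreports subtract from the publishers' guaranteed truthful earnings reappears as platform profit. Appendix C gives the proof.

## 6 Conclusion

Publisher quality and advertiser constraints can be elicited together, in dominant strategies and without priors. Under a known size bound $\rho$, the optimal guarantee without a deficit is $1/\max\{2,1+\ln\rho\}$. The factor $2$ comes from advertisers' private targets, and the logarithm comes from publishers' rents.

The results need divisible inventory, public conversion rates, hard advertiser constraints, and risk-neutral publishers with additive qualities. Private conversion rates and online arrivals are not covered. We also leave open whether the factor $(1-1/e)/2$ in Theorem 2 can be raised to $1/2$ for many publishers.

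## A Proof of Lemma 1

**Growth of the ladder.** We first show that for $z\ge1$,

$$h(z-L)\le h(z)/e,\qquad\text{and hence}\qquad 1-\frac1e\le\frac{h'(z)}{h(z)}\le1.\tag{7}$$

Derivatives at $z=1$ and $z=L$ are one-sided.

On $[1,L)$ we have $h(z-L)=0$. On $[L,L+1]$ we have $h(z-L)=1$ and $h(z)=1+(e^{L-1}-1)e^{z-L}\ge e$, with strict inequality for $z>L$.

Suppose $z_0>L+1$ is the first point beyond $L$ with $h(z_0)=e\,h(z_0-L)$. On $[1,z_0]$ we then have $h'\ge(1-1/e)h$, so $h$ is positive there and

$$h(z_0)\ge e^{L(1-1/e)}h(z_0-L)>e\,h(z_0-L).$$

This is a contradiction, which proves (7). In particular, $h$ increases strictly to infinity on $[1,\infty)$.

**Proof of (i).** Monotonicity and $G(G(A))=G(A)\le A$ follow from the definition. For $A<1$, the definition also gives $\mathbb E[G(A)]=A/L$.

For $A\ge1$, write $A=h(z)$ with $z\ge1$. Then $G(A)=h(w)$, where $w$ is the largest point of $\omega+L\mathbb Z$ not exceeding $z$. This point is uniform on $(z-L,z]$, so (2) gives $\mathbb E[G(A)]=A/L$. If $A>1$, then $G(A)=A$ requires $w=z$, which has probability zero.

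**Reduction to budget curves.** Every curve has a representation $W(A)=\int\min\{A,b\}\,d\nu(b)$. Here $\nu$ is the finite measure on $(0,\infty]$ for which $\nu((u,\infty])$ is the right derivative of $W$ at $u$. If $W$ is linear on $[0,1]$, then $\nu$ is supported on $[1,\infty]$.

Both (ii) and (iii) are linear in $W$, so it suffices to treat $W(A)=\min\{A,b\}$ with $b\ge1$. If $A\le b$, then $R(A)=\Phi(A)=A$ and $\beta(A)=1$, and both claims are immediate. For $A=h(z)>b$,

$$\Phi(A)=b+b\ln\frac Ab,\qquad R(A)=\int_{z-L}^z\min\{h(w),b\}\,dw.\tag{8}$$

If also $z\le L$, direct integration gives

$$R(A)=\Phi(A).\tag{9}$$

**Proof of (ii).** Let $A=h(z)>b$. The left side of (ii) is largest at $A'=b$, so we must show

$$R(A)\ge2b-b^2/A.$$

If $z\le L$, this follows from (9) and $\ln(A/b)\ge1-b/A$.

Let $z>L$, and put $\ell=h(z-L)\le A/e$. Let $\tau(u)$ be the length of $\{w\in(z-L,z]:h(w)>u\}$. Then $R(A)=\int_0^b\tau$, and $\int_0^A\tau=A$ by (2). We have $\tau(u)=L$ for $u<\ell$, and $\tau(u)=z-h^{-1}(u)$ for $\ell<u\le A$. By (7),

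$$\frac1u\le-\tau'(u)\le\frac{1}{(1-1/e)\,u}\qquad(\ell<u<A).\tag{10}$$

We show that $D(v)=\int_0^v\tau-2v+v^2/A$ is nonnegative on $[0,A]$. Taking $v=b$ then proves (ii).

*On $[0,\ell]$,* we have $D(v)=(L-2)v+v^2/A\ge0$.

*On $[A/2,A]$,* put $s=v/A$. By (10), $\tau(u)\le\ln(A/u)/(1-1/e)$, so

$$\frac{D(v)}A=(1-s)^2-\frac1A\int_v^A\tau\ \ge\ (1-s)^2-\frac{1-s+s\ln s}{1-1/e}.$$

The ratio

$$\frac{1-s+s\ln s}{(1-s)^2}=\sum_{l\ge2}\frac{(1-s)^{l-2}}{l(l-1)}$$

decreases in $s$. At $s=1/2$ it equals $2(1-\ln2)<0.62<1-1/e$. Hence $D(v)\ge0$.

*On $[\ell,A/2]$,* inequality (10) gives $D''(v)\le-1/v+2/A\le0$ in the interior. So $D$ is concave there, and it is nonnegative at both endpoints.

**Proof of (iii).** Let $b$ be finite, put $\lambda=\max\{\rho,b\}$, and let $P$ be the left side of (iii). The function $d(u)=\Phi(A)-\Phi(A-u)$ is convex with $d(0)=0$, and $P=\sum_kd(A_k)$.

*Case 1: $A\le\lambda$.* Superadditivity of $d$ gives $P\le\Phi(A)$. We show that

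$$\Phi(A)\le\theta R(A)\qquad(A\le\lambda).\tag{11}$$

We already know that $R(A)=\Phi(A)$ if $A\le b$ or $z\le L$. In the remaining case, $b<A\le\rho$ and $z>L$. Then $Z=1+\ln A$ satisfies $L<Z\le\theta L$.

By (7), $h(z-w)\ge\max\{1,Ae^{-w}\}$ for $0\le w\le L$. The function $\psi(w)=\min\{b,\max\{1,Ae^{-w}\}\}$ is nonincreasing, and

$$\int_0^Z\psi=b\ln(A/b)+(b-1)+1=\Phi(A).$$

Therefore $R(A)\ge\int_0^L\psi\ge(L/Z)\Phi(A)\ge\Phi(A)/\theta$.

*Case 2: $\lambda<A\le2\lambda$.* The vector $(A_k)$ is majorized by $(\lambda,A-\lambda,0,\dots,0)$. Convexity of $d$ gives

$$P\le M(A):=2\Phi(A)-\Phi(\lambda)-\Phi(A-\lambda).$$

By (11), $M(\lambda)=\Phi(\lambda)\le\theta R(\lambda)$. Since $A-\lambda\le A/2$,

$$M'(A)=\frac{2b}A-\min\Big\{1,\frac b{A-\lambda}\Big\}\le\max\Big\{0,\frac{2b}A-1\Big\}.$$

Differentiate (8), using $dA/dz=A-\ell$ with $\ell=h(z-L)\le A/2$. Except at $z=L$,

$$R'(A)=\frac{\max\{0,b-\ell\}}{A-\ell}=\max\Big\{0,\ 1-\frac{A-b}{A-\ell}\Big\}\ge\max\Big\{0,\frac{2b}A-1\Big\}.$$

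Both functions are continuous and $\theta\ge1$, so $M\le\theta R$ on $[\lambda,2\lambda]$.

*Case 3: $A>2\lambda$.* Each $A_k$ is at most $A/2$, and $d(u)/u$ is nondecreasing. Hence

$$P\le2d(A/2)=2b\ln2=M(2\lambda)\le\theta R(2\lambda)\le\theta R(A).\qquad∎$$

## B Proofs of the impossibility results

All instances have one advertiser, with $W(A)=\min\{B,tA\}$, and conversions are not rescaled. We use the following fact. For a fixed budget, her expected conversions are nondecreasing in $t$, because a higher type can afford every outcome of a lower type.

**Proof of Theorem 1(b).** We give two constructions, one for each term in $L$. Suppose a mechanism guarantees $\alpha>0$.

*The bound $1/2$.* Fix $N>1$ and $B=1$. There are $\lceil N/\rho\rceil$ publishers, each with one stream that yields $\rho/N$ conversions. Every conversion has quality $-1$. Total supply is at least $1$, and all targets $t\le N$ satisfy Assumption 1.

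Let $\chi(t)$ be the expected number of conversions. For $1<t\le N$, the optimum is $1-1/t$, while expected welfare is at most $(t-1)\chi(t)$. So $\chi(t)\ge\alpha/t$. Letting $t\downarrow1$ and using monotonicity gives $\chi(N)\ge\alpha$.

At $t=N$, expected welfare is at most $1-\chi(N)$. Therefore

$$\alpha(1-1/N)\le1-\alpha.$$

For $\alpha>1/2$ this fails when $N$ is large. This argument uses only the advertiser's participation and truthfulness.

*The bound $\theta/(1+\ln\rho)$, for $\rho>1$.* One publisher has one stream, which yields one conversion and has quality $-c$. Let $B=1$, so that all $t\le\rho$ are allowed. Let $\chi(t,c)$ be the expected allocation.

For $0\le c<t\le\rho$, the optimum is $(t-c)\min\{1,1/t\}$, while expected welfare is at most $(t-c)\chi(t,c)$. Letting $t\downarrow c$ and using monotonicity,

$$\chi(\rho,c)\ge\alpha\min\{1,1/c\}\qquad(0<c<\rho).$$

Fix $t=\rho$, and let $V(c)\ge0$ be the publisher's truthful expected utility. For $c<c'$, truthfulness gives $V(c)\ge V(c')+(c'-c)\chi(\rho,c')$. Summing over finer and finer partitions of $[0,\rho)$ yields

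$$V(0)\ge\alpha\int_0^\rho\min\{1,1/c\}\,dc=\alpha(1+\ln\rho).$$

At $c=0$ the publisher's utility equals its transfer, whose expectation is at most $\theta B=\theta$. So $\alpha\le\theta/(1+\ln\rho)$. ∎

**Proof of Proposition 1.** Suppose a deterministic mechanism guarantees $\alpha\in(0,1]$ in the first market above, with $N=4/\alpha$. Fix $0<\varepsilon<\alpha/2$. The type $(t,B)=(1+\varepsilon,1)$ receives some $A\ge\alpha/2$ and pays at most $(1+\varepsilon)A$.

Now consider the type $(2,B')$ with $B'=(1+\varepsilon)A$. It satisfies Assumption 1, since $B'/2\ge1/N$. It can afford the first type's outcome, so it receives at least $A$ conversions. Its welfare is therefore at most $B'-A=\varepsilon A$, while its optimum is $B'/2\ge A/2$. This gives $\alpha\le2\varepsilon$, a contradiction.

For $0\le\theta<1$, take one stream with one conversion, $W(A)=A$, and quality $-c$ with $\theta<c<1$. In every realization, $cy\le r\le\theta p\le\theta y$. Hence $y=0$, although the optimum is $1-c>0$. ∎

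## C Proof of Theorem 2

**The geometric ladder.** By the choice of $\gamma$, the function $h(z)=e^{\gamma z}$ satisfies (2) with $L=2$ for every real $z$. It also satisfies (7), since $1-1/e<\gamma<1$. The proof of Lemma 1(i) for $A\ge1$ therefore applies to every $A>0$. It gives $\mathbb E[G(A)]=A/2$ and $\Pr[G(A)=A]=0$.

The proof of Lemma 1(ii) for $z>L$ uses only (2) and (7). It therefore applies to all $0<b<A$, so (ii) holds for every curve.

Proposition 2 carries over, because the discarded null event now includes every case with $g=\tilde A>0$. The proofs of (5) and Proposition 4 give

$$\widehat{\mathrm{Wel}}(y)\ge0,\qquad \mathbb E_\omega[\widehat{\mathrm{Wel}}(y)]\ge\tfrac12f([K]).\tag{12}$$

**Submodularity.** Fix the types and the reports. For each publisher $k$, add a duplicate $k^\circ$ that has its own copy of the streams $J_k$ and carries the true qualities. Extend $f$ to subsets of these $2K$ publishers. Then $f$ is monotone, $f(\emptyset)=0$, and its value on the set of all duplicates is $\mathrm{Wel}(O)$.

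For $\mu\in\mathbb R_{\ge0}^n$, put

$$W_i^*(\mu_i)=\sup_{A\ge0}\{W_i(A)-\mu_iA\},\qquad \pi_j(\mu)=\max\Big\{0,\ \max_i(\mu_ia_{ij}+q_{ij})\Big\}.$$

Here $q_{ij}$ is the reported quality on an original stream and the true quality on a duplicate. Fenchel duality for the single-slot program gives

$$f(T)=\min_{\mu\ge0}\Big\{\sum_iW_i^*(\mu_i)+\sum_{k\in T}\sum_{j\in J_k}\pi_j(\mu)\Big\}.$$

The minimum is attained at supergradients of the $W_i$ that support an optimal allocation.

Let $\mu,\mu'$ be minimizers for $T,T'$. Use $\mu\wedge\mu'$ for $T\cup T'$ and $\mu\vee\mu'$ for $T\cap T'$. The sum of the $W_i^*$ terms is unchanged, and

$$\pi_j(\mu\wedge\mu')\le\min\{\pi_j(\mu),\pi_j(\mu')\},\qquad \pi_j(\mu\vee\mu')=\max\{\pi_j(\mu),\pi_j(\mu')\}.$$

Hence $f(T\cup T')+f(T\cap T')\le f(T)+f(T')$.

**Platform profit.** The random set $T_s$ contains only original publishers. Let $\varphi(s)=\mathbb E[f(T_s)]$ and $I=\int_0^1e^{s-1}\varphi(s)\,ds\ge0$. The expectations in (6) sum over $k$ to $\varphi'(s)$. Integration by parts gives

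$$\sum_kU_k=\tfrac12\big(f([K])-I\big).$$

Each $U_k$ is nonnegative. By (12), participation holds and there is no deficit in any realization. The platform's expected profit over the seed is

$$\mathbb E_\omega[\widehat{\mathrm{Wel}}(y)]-\sum_kU_k\ \ge\ I/2.\tag{13}$$

**Truthful deviations.** If publisher $k$ alone switches to its true type, its expected utility over the seed is

$$U_k^\circ=\frac12\int_0^1e^{s-1}\,\mathbb E\big[f((T_s\setminus\{k\})\cup\{k^\circ\})-f(T_s\setminus\{k\})\big]\,ds.$$

By submodularity, the difference in brackets is at least $f(T_s\cup\{k^\circ\})-f(T_s)$. By submodularity and monotonicity, these marginals sum over $k$ to at least $\mathrm{Wel}(O)-f(T_s)$. Therefore

$$\sum_kU_k^\circ\ \ge\ \tfrac12\big[(1-1/e)\,\mathrm{Wel}(O)-I\big].\tag{14}$$

Truthful advertisers pay exactly $W_i(A_i(y))$. True welfare thus equals the platform's profit plus the publishers' true utilities. Under a distribution that is no worse than truth, publisher $k$ has expected utility at least $\mathbb E[U_k^\circ]$. Taking expectations in (13) and (14) and adding them cancels $I$, which proves the bound.

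**One publisher.** Pay $r=\sum_ip_i$ instead. There is no deficit, and participation follows from (12), which holds for every $X$. The publisher's utility now equals true welfare. By (12), truthful reporting earns it at least $\mathrm{Wel}(O)/2$ in expectation, so every distribution that is no worse than truth attains $1/2$.

For optimality, note that truthful play at a fixed type profile is itself no worse than truth. The first construction in Appendix B, with all streams given to one publisher, therefore excludes every larger factor. ∎
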